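\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Paid Prioritization with Content Competition:\\ A Short Proof of the Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the market of Naghizadeh, Joe-Wong, and Chiang, in which a monopolistic Internet service provider (ISP) sells fast lanes to content providers (CPs), and each user subscribes to at most two CPs. Their main theorem gives each CP's audience and the terms of any equilibrium contract. It assumes a high base value of content, a moderate benefit from secondary content, and no throttling. We give a short, self-contained proof of the whole theorem under the same assumptions. One identity splits a user's utility into a term depending only on its primary CP and a sum over its subscriptions. Two inequalities show that both can be maximized at once. This replaces the original case analysis of users' choices.
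\end{abstract}

\section{Introduction}

Paid prioritization lets a content provider (CP) buy better quality-of-service (QoS) from an Internet service provider (ISP). A recurring question in the net neutrality debate is what such a purchase does to the CP's rivals.

\subsection{Prioritization and Multi-Purchasing}

Naghizadeh, Joe-Wong, and Chiang~\cite{NJC} answer this question in a Hotelling market where a user may have both a primary and a secondary CP. Their Theorem~1 applies when content is valuable enough, secondary content is moderately valuable (Assumption~\ref{as} below), and no traffic is throttled. It shows that a CP's total audience depends on no QoS but his own, while his primary audience also depends on his neighbors' QoS. It then determines the QoS and price of any fast lane sold in equilibrium. Their conclusions on revenue and welfare rest on this theorem.

The main work in their proof is to find what each user buys. They attach two distance thresholds to each CP and classify users' choices by the order of these thresholds and of an indifference point. This gives five cases, or ten counting subcases~\cite[Lemma~2]{NJC}. A further computation relates the assumption to the one subcase that is needed~\cite[Appendix~B]{NJC}.

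\subsection{Our Contributions}

{\bf A proof without case analysis} (Theorem~\ref{thm}). We count every subscription at its value as \emph{secondary} content, and add a bonus for the CP consumed first. The user would like to take every subscription that is worth its fee, and to collect the largest bonus. The upper bound in part~(2) of Assumption~\ref{as} ensures that at most two subscriptions are worth their fee. The lower bound ensures that the CP with the largest bonus is among them. So the user can do both, and its problem is solved. We use no result of~\cite{NJC}.

{\bf Weaker sufficient conditions} (Corollary~\ref{cor}). The same argument needs only the bounds~\eqref{bounds} below. These hold at the baseline simulation parameters of~\cite{NJC}, where Assumption~\ref{as} does not.

\textbf{Paper organization:} Section~\ref{related} credits earlier work, and Section~\ref{model} recalls the model. Section~\ref{analysis} states the results, Section~\ref{discussion} compares the two proofs, and Section~\ref{conclusion} concludes. The appendix contains the complete proof.

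\section{Related Work}\label{related}

The Hotelling line~\cite{Hot} was used to study prioritization with single-purchasing users by Choi and Kim~\cite{CK} and by Cheng, Bandyopadhyay, and Guo~\cite{CBG}. The model and theorem considered here are those of~\cite{NJC}, which contains the only earlier proof we know. From that paper we also take the threshold $\tau_j$, the backward induction in which the ISP extracts a CP's whole gain, and the observation that prioritization adds primary and secondary users in equal numbers.

Multi-purchasing in location models was studied by Kim and Serfes~\cite{KS} and by Anderson, Foros, and Kind~\cite{AFK10,AFK19}. The principle that a firm's total demand is then governed by the incremental value of its product is explicit in~\cite{AFK10}, and it motivates our accounting. What we add is the use of identity~\eqref{split} to obtain both the subscriptions and their order, among all CPs, in one step.

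\section{Model}\label{model}

We keep the model of~\cite{NJC} and its pronouns: the ISP is ``she'', a CP is ``he'', and a user is ``it''.

\subsection{The Stakeholders}

A unit mass of users is spread uniformly over $[0,1]$. There are $M\ge2$ CPs with spacing $h:=1/(M-1)$, and $CP_j$ is located at $(j-1)h$. His distance from the user at $x$ is $m(x,j):=|x-(j-1)h|$. He has $N_j$ neighbors, where $N_j=1$ for $j\in\{1,M\}$ and $N_j=2$ otherwise. His subscription fee $S_j\ge0$ and ad-revenue rate $r_j\ge0$ are fixed, as is the ISP's access fee $F\ge0$.

The default delay is $d_0>0$. A contract gives $CP_j$ a delay $d_j\in(0,d_0]$ at a unit price $p_j$. We put $z_j=1$ if he has a contract; otherwise $z_j=0$ and $d_j=d_0$. Thus no delay exceeds $d_0$ (no throttling). The ISP's unit cost $C:(0,d_0]\to\mathbb R$ is decreasing, differentiable, and convex.

\subsection{The Utility Functions}

\paragraph{Users} Given a base value $V$ and a transport cost $t>0$, write
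\[
v_j(x):=V-d_j-t\,m(x,j).
\]
The user at $x$ may stay out and get $0$, buy from one $CP_j$, or buy from a primary $CP_j$ and a secondary $CP_k$ with $k\ne j$. The last two options give, respectively,
\begin{equation}\label{utility}
\begin{aligned}
&v_j(x)-S_j-F,\\
&v_j(x)+\theta v_k(x)-S_j-S_k-F,
\end{aligned}
\end{equation}
where $\theta<1$ is the residual benefit rate. A sole CP counts as primary.

\paragraph{CPs} Let $n_{j1}$ and $n_{j2}$ be the masses of primary and secondary users of $CP_j$, and let $n_j=n_{j1}+n_{j2}$. He earns
\begin{equation}\label{revenue}
R_j=n_jS_j+\lambda r_j(n_{j1}+\delta n_{j2})-\lambda z_jn_jp_j .
\end{equation}
Here $\lambda>0$ is the traffic rate, and $\delta\le1$ discounts advertisements shown to secondary users.

\paragraph{ISP} All users will turn out to connect, so the ISP earns
\begin{equation}\label{profit}
\Pi=F+\lambda\sum_{j=1}^M z_jn_j\bigl(p_j-C(d_j)\bigr).
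\end{equation}

\subsection{Market Equilibrium}

The ISP moves first and may offer each CP a contract. The CPs then accept or decline, and the users choose last. An equilibrium is a subgame perfect equilibrium of this game.

\section{Prioritization with Competing CPs}\label{analysis}

\subsection{The Equilibrium Theorem}

The following are Assumption~1 and Theorem~1 of~\cite{NJC}.

\begin{assumption}\label{as}
With $\bar S:=\max_jS_j$, the parameters satisfy
\begin{enumerate}
\item $V>d_0+th+F+\bar S$;
\item $\displaystyle \frac{\bar S}{V-d_0-\frac12(\bar S+th)}<\theta<\frac{\min_jS_j}{V-th}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm}
Suppose Assumption~\ref{as} holds, and put
\[
\tau_j(d):=\frac1t\Bigl(V-d-\frac{S_j}{\theta}\Bigr),\qquad
K_j:=S_j+\frac{1+\delta}{2}\lambda r_j .
\]
For any delays $d_1,\dots,d_M\in(0,d_0]$, users' optimal choices give the following audiences, with $n_{j2}=n_j-n_{j1}$.
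\begin{enumerate}
\item For $2\le j\le M-1$, we have $n_j=2\tau_j(d_j)$ and
\[
n_{j1}=\frac1{M-1}+\frac{d_{j+1}+d_{j-1}-2d_j}{2t}.
\]
\item For $j\in\{1,M\}$, with sole neighbor $CP_k$, we have $n_j=\tau_j(d_j)$ and
\[
n_{j1}=\frac12\Bigl(\frac1{M-1}+\frac{d_k-d_j}{t}\Bigr).
\]
\end{enumerate}
In any equilibrium in which $CP_j$ has a contract:
\begin{enumerate}
\setcounter{enumi}{2}
\item His delay $d_j^*$ minimizes, over $d\in(0,d_0]$,
\[
f_j(d):=\frac{K_j}{t}\,d+\lambda\tau_j(d)C(d).
\]
\item His price is $P_j(d_j^*)$, where
\[
P_j(d):=\frac{K_j}{\lambda t}\cdot\frac{d_0-d}{\tau_j(d)}.
\]
\end{enumerate}
With $C$ strictly decreasing, these contract terms are unique.
\end{theorem}

\paragraph*{Proof} See the appendix. \hfill\qedsymbol

\begin{remark}
The proof rests on the following form of~\eqref{utility}. A user who subscribes to the set $B$ of CPs, with primary choice $j\in B$, gets
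\begin{equation}\label{split}
(1-\theta)\,v_j(x)+\sum_{k\in B}\bigl(\theta v_k(x)-S_k\bigr)-F .
\end{equation}
The first term involves only $j$, and the sum involves only $B$. They are linked by the constraint $j\in B$, and $B$ must satisfy $|B|\le2$. We show that maximizing the two separately violates neither constraint.
\end{remark}

\subsection{Interpretation and Implications}

Let $w:=V-d_0-th/2$. Every user is within $h/2$ of some CP, so it values its favorite content at $w$ or more.

\begin{corollary}\label{cor}
Theorem~\ref{thm} remains true if Assumption~\ref{as} is replaced by the requirement that, for all $j$,
\begin{equation}\label{bounds}
0<\theta<1,\quad V-th<\frac{S_j}{\theta}<w,\quad S_j+F<w .
\end{equation}
\end{corollary}

\textbf{Interpretation:} The ratio $S_j/\theta$ is the value at which a secondary subscription to $CP_j$ breaks even. By~\eqref{bounds}, content at distance $h$ or more falls short of this value, and a user's favorite content exceeds it.

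For example, the baseline in~\cite[Table~II]{NJC} has $M=6$, $V=100$, $t=500$, $\theta=1/2$, $F=33$, $d_0=6$, and $S_j=10$. Part~(1) of Assumption~\ref{as} would require $100>149$. The last two conditions in~\eqref{bounds} read $0<20<44$ and $43<44$, so the theorem's conclusions do hold there. We make no claim about the whole range of fees simulated in that paper.

\textbf{Takeaway:} Under~\eqref{bounds} and without throttling, a user can decide on each subscription separately, and then consume its favorite content first.

\section{Discussion}\label{discussion}

One could shorten the proof in~\cite{NJC} by keeping only the subcase it uses. One would still have to compare four bundles between adjacent CPs, check the order of the resulting cutoffs, and rule out bundles containing more distant CPs, a step left implicit there. Identity~\eqref{split} disposes of these tasks together, because it treats all $M^2$ purchase options at once. The primary thresholds and the indifference point between two single purchases never appear.

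The pricing step is in substance that of~\cite{NJC}. We compute only the change in a CP's revenue, and treat end and middle CPs together. We also include two routine verifications: that no tie-breaking rule is needed, and that the contract is unique, as~\cite{NJC} states just before the theorem.

\section{Conclusion}\label{conclusion}

We proved the equilibrium theorem of~\cite{NJC} under its original assumptions, and under the weaker bounds~\eqref{bounds}, by separating what a user buys from what it consumes first. Once this is done, the audiences are lengths of intervals, and the ISP faces one independent pricing problem for each CP.

\appendix

\subsection{Assumption~\ref{as} implies the bounds~\eqref{bounds}}

Part~(1) gives $S_j+F<w$ and makes both denominators in part~(2) positive. Part~(2) then gives $\theta>0$ and
\[
V-th<S_j/\theta<w-\bar S/2\le w .
\]
The inequality $\theta<1$ is part of the model. From here on we use only~\eqref{bounds}, so we prove Theorem~\ref{thm} and Corollary~\ref{cor} together. The bounds on $S_j/\theta$ give
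\begin{equation}\label{radius}
h/2<\tau_j(d)<h\qquad\text{for all } d\in(0,d_0].
\end{equation}

\subsection{Users' choice of content}

Fix delays in $(0,d_0]$ and abbreviate $\tau_k=\tau_k(d_k)$. Call $CP_j$ a \emph{favorite} at $x$ if $v_j(x)=\max_kv_k(x)$.

\begin{lemma}\label{lem}
Assume~\eqref{bounds}. Every favorite $CP_j$ at $x$ satisfies $m(x,j)<\tau_j$. In any optimal choice, the user at $x$ takes a favorite as its primary CP, subscribes to every $CP_k$ with $m(x,k)<\tau_k$, and subscribes to none with $m(x,k)>\tau_k$.
\end{lemma}

\begin{proof}
The first term of~\eqref{split} is maximized exactly by the favorites. The $k$-th summand is
\[
\theta v_k(x)-S_k=\theta t\bigl(\tau_k-m(x,k)\bigr),
\]
so the sum is maximized, over all sets of CPs, by
\[
B^*:=\{k: m(x,k)<\tau_k\}.
\]
Since every $\tau_k<h$, we have $|B^*|\le2$. Since some CP is within $h/2$ of $x$, any favorite $CP_j$ has $v_j(x)\ge w>S_j/\theta$, and so $j\in B^*$.

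Thus buying $B^*$ with primary $CP_j$ is feasible and maximizes both terms. Staying out is not optimal, because $CP_j$ alone gives at least $w-S_j-F>0$. Every optimal choice therefore maximizes both terms. It has a favorite as its primary CP, includes every positive summand, and omits every negative one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm} and Corollary~\ref{cor}}

\paragraph*{Users' decisions}
By Lemma~\ref{lem}, the users of $CP_j$ are those within distance $\tau_j$ of him, up to endpoints. By~\eqref{radius}, their mass is $n_j=N_j\tau_j$.

Consider a user between $CP_j$ and a neighbor $CP_k$, at distance $y\in[0,h]$ from $CP_j$. By Lemma~\ref{lem} and~\eqref{radius}, a favorite is at distance less than $h$. So it is $CP_j$ or $CP_k$, and it can only be $CP_j$ at $y=0$ and only $CP_k$ at $y=h$. Hence
\[
v_j-v_k=d_k-d_j+t(h-2y)
\]
has its zero inside $(0,h)$, and $CP_j$ is primary up to that zero. Summing over his neighbors gives
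\[
n_{j1}=\sum_{k:\,|k-j|=1}\Bigl(\frac h2+\frac{d_k-d_j}{2t}\Bigr).
\]
This proves parts (1) and (2).

\paragraph*{CPs' decisions}
Suppose $CP_j$ is offered delay $d$ at price $p$. Whatever the other CPs do, accepting raises $n_j$ by $N_j(d_0-d)/t$, and raises each of $n_{j1}$ and $n_{j2}$ by half as much. By~\eqref{revenue}, it changes $R_j$ by
\[
N_j\Bigl(K_j\frac{d_0-d}{t}-\lambda\tau_j(d)p\Bigr)
=\lambda N_j\tau_j(d)\bigl(P_j(d)-p\bigr).
\]
So he accepts if $p<P_j(d)$ and declines if $p>P_j(d)$.

\paragraph*{The ISP's decisions}
If accepted, this offer contributes $\lambda N_j\tau_j(d)(p-C(d))$ to~\eqref{profit}, regardless of the other contracts. Since $p\le P_j(d)$, the contribution is at most
\[
W_j(d):=N_j\bigl(K_jd_0/t-f_j(d)\bigr),
\]
with equality exactly when $p=P_j(d)$. The ISP thus earns at most $\max\{0,\sup_dW_j(d)\}$ from $CP_j$, which is finite because $C(d)\ge C(d_0)$. She can come arbitrarily close to all $M$ of these bounds at once, by offering each $CP_j$ either nothing or a nearly optimal $d$ at a price just below $P_j(d)$. In equilibrium she must therefore attain every bound. So a CP with a contract has a delay $d_j^*$ that maximizes $W_j$, that is, minimizes $f_j$, and he pays $P_j(d_j^*)$. This proves parts (3) and (4).

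For uniqueness, note that
\[
f_j'(d)=\frac{K_j-\lambda C(d)}{t}-\lambda\tau_j(d)\,|C'(d)| .
\]
Both $\tau_j$ and $|C'|$ are nonnegative and nonincreasing, the latter because $C$ is convex and decreasing. With $C$ strictly decreasing, $f_j'$ is therefore strictly increasing, and $f_j$ has at most one minimizer. \hfill\qedsymbol

\end{document}
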